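# A $\kappa^{3/4}$ Barrier for Safeguarded Gradient Methods, with a Locally Sharp Exponent for Sparse PCA on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a descent test limits the acceleration obtainable from step sizes and search-direction extrapolation, however the parameters are chosen. We consider the manifold proximal gradient method (ManPG) with exact subproblems, the polar retraction, any finite bound on the proximal parameters, and step sizes and extrapolation weights in $[0,1]$. We construct sparse principal component analysis (PCA) instances with a nondegenerate local minimizer of condition number at most $\kappa$. From suitable nearby points, every run that stays in its initial sublevel set needs $\Omega(\kappa^{3/4})$ iterations to reduce the objective gap tenfold, whereas $O(\sqrt\kappa)$ unsafeguarded iterations suffice. The exponent is sharp: sufficiently near any nondegenerate minimizer of an $\ell_1$-regularized problem, an explicit Armijo-monotone rule reaches relative accuracy $\varepsilon$ in $O(\kappa^{3/4}\ln(2\kappa/\varepsilon))$ iterations. For Euclidean gradient descent, we construct a strongly convex function on which every monotone step-size sequence needs $\Omega(\kappa^{3/4})$ steps. Consequently, no monotone step-size rule has a worst-case error better than order $N^{-4/3}$ after $N$ steps on smooth convex functions of unrestricted dimension.

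**Keywords:** Stiefel manifold; proximal gradient method; monotone safeguard; Maratos effect; lower bounds

**MSC:** 90C30; 90C25; 90C60

## 1. Introduction

Let $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. We study

$$\min_{X\in \mathrm{St}(n,r)}F(X):=f(X)+h(X),\qquad h(X)=\mu\|X\|_1, \tag{1}$$

with $\mu>0$ and $f$ of class $C^3$. Sparse PCA is the case $f(X)=-\mathrm{Tr}(X^\top A^\top AX)$.

Yan and Chen [1] add three devices to ManPG [2]: an adaptive proximal parameter, extrapolation along the transported search direction, and a monotone safeguard. They observe that this extrapolation differs from Nesterov momentum, that the safeguard rejects it frequently, and that most of their speedup comes from the proximal parameter. They prove no improvement in order.

How much could such a method gain with ideal parameters? We determine the local answer up to a logarithmic factor.

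### 1.1. Motivation and Related Work

**Acceleration by step sizes.** Chebyshev steps reduce the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ on quadratics [3]. Silver steps give $\kappa^{0.7864\ldots}$ on strongly convex problems [4], including composite ones [5]. Random steps attain the $\sqrt\kappa$ rate asymptotically on separable functions [6]. These guarantees do not require descent at each step.

**Lower bounds.** The silver exponent is optimal for predetermined schedules [7,8]. Those bounds choose the function after the schedule, and adaptive or random rules can beat them [9,10]. For arbitrary adaptive rules, the classical oracle bounds [11] give $\Omega(\sqrt\kappa)$ iterations and error $\Omega(N^{-2})$.

The closest result to our Euclidean theorem is the bound with exponent $4/3$ of Tsai, Fatkhullin, Zhang and He [12] for predetermined anytime schedules. We borrow its combination of a quadratic estimate with overshoot on a Huber-type function (see also [13]). In our setting one function must defeat all step sequences, including those that pay for an increase in some coordinates by a decrease in others.

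**Local behavior of ManPG.** Support identification is studied in [14,15], and Lemma 2 uses a standard argument of that kind. The increase of a nonsmooth merit function caused by constraint curvature is the Maratos effect [16]. We quantify its cost in iterations.

### 1.2. Our Contributions

1. **Algorithm.** Sufficiently near a nondegenerate minimizer of (1), slowly increasing proximal parameters give an Armijo-monotone method with complexity $O(\kappa^{3/4}\ln(2\kappa/\varepsilon))$ (Theorem 1).
2. **Matching exponent.** On two-column sparse PCA, no safeguarded run of (4) with bounded proximal parameters improves this local worst-case exponent (Theorem 2).
3. **Gradient descent.** In the worst case, monotone sequences need $\Omega(\kappa^{3/4})$ steps. Nonnegative steps that merely stay in the initial sublevel set need $\Omega(\kappa^{2/3})$ (Theorem 3). On the same separable instances, $O(\sqrt\kappa\ln^3\kappa)$ unsafeguarded steps suffice (Proposition 1).

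The lower bounds hold for every admissible parameter sequence on a fixed instance. They therefore allow randomization, unlimited memory, free line searches and full knowledge of the objective.

## 2. Preliminaries

### 2.1. Safeguarded ManPG Runs

Matrix norms are Frobenius norms unless indicated. Let $T_X=\{V:\mathrm{sym}(X^\top V)=0\}$ and $\mathrm{Proj}_X(Z)=Z-X\,\mathrm{sym}(X^\top Z)$. The polar retraction is

$$\mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}=X+V-\tfrac12XV^\top V+O(\|V\|^3). \tag{2}$$

The ManPG direction is

$$V(X,t)=\operatorname*{argmin}_{V\in T_X}\ \langle\nabla f(X),V\rangle+\frac{\|V\|^2}{2t}+h(X+V). \tag{3}$$

A *run* starts from $W_0=X_0$, chooses $t_k>0$ and $\alpha_k,\beta_k\in[0,1]$, and sets

$$\begin{aligned}
V_k&=V(W_k,t_k),\qquad X_{k+1}=\mathrm{Retr}_{W_k}(\alpha_kV_k),\\
W_{k+1}&=\mathrm{Retr}_{X_{k+1}}\big(\beta_k\mathrm{Proj}_{X_{k+1}}(\alpha_kV_k)\big).
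\end{aligned} \tag{4}$$

It is *safeguarded* if $F(X_k),F(W_k)\le F(X_0)$ throughout. This covers the exact iterations of [1,2], as well as backtracking with the nonmonotone tests of [17,18].

### 2.2. Nondegenerate Minimizers

Fix $X^*\in\mathrm{St}(n,r)$ and put $F^*=F(X^*)$. Write $Z^{\rm on}$ and $Z^{\rm off}$ for the parts of $Z$ on and off the support of $X^*$. Let $\mathcal T=\{V\in T_{X^*}:V^{\rm off}=0\}$, assumed nonzero, and let $P_{\mathcal T}$ be the orthogonal projection onto it.

We call $X^*$ *nondegenerate* if the following conditions hold.

- **Transversality.** The map $\Lambda\mapsto(X^*\Lambda)^{\rm on}$ is injective on symmetric matrices.
- **Strict complementarity.** For some symmetric $\Lambda^*$, the matrix $\Xi=X^*\Lambda^*-\nabla f(X^*)$ equals $\mu\,\mathrm{sign}(X^*)$ on the support and satisfies $|\Xi_{ij}|<\mu$ off it.
- **Second-order sufficiency.** The operator $\mathcal HV=P_{\mathcal T}(\nabla^2f(X^*)[V]-V\Lambda^*)$ is positive definite on $\mathcal T$.

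Such a point is a strict local minimizer, as the proof of Lemma 2 shows. Its *condition number* is

$$\kappa=L_*/\lambda_{\min}(\mathcal H),\qquad L_*=\lambda_{\max}(\mathcal H)+\mu\sqrt{nr}.$$

Here $\mu\sqrt{nr}$ is the Lipschitz constant of $h$.

### 2.3. A Chebyshev Estimate

Let $T_M$ be the Chebyshev polynomial of degree $M$. For $U\ge1$ and $S\ge8\sqrt U$, define

$$M=\Big\lfloor\frac{S}{8\sqrt U}\Big\rfloor,\qquad \mathcal N=\Big\{\sin^2\frac{j\pi}{2M}:0\le j\le M\Big\}\cap\Big(\frac2U,1\Big]. \tag{5}$$

**Lemma 1** (Total step length). *Let $N\le M$, $u_k\in[0,U]$ and $p(\lambda)=\prod_{k<N}(1-u_k\lambda)$. If $|p|\le e^{S/(4U)}$ on $\mathcal N$, then $\sum_{k<N}u_k<S$.*

**Proof.** Since $|p|\le1$ on $[0,2/U]$, the assumed bound holds at all nodes $\nu_j=\sin^2(j\pi/2M)$. The $j$th Lagrange basis polynomial of these nodes has sign $(-1)^j=T_M(1-2\nu_j)$ at $-1/U$. Hence

$$p(-1/U)\le e^{S/(4U)}\,T_M(1+2/U)\le e^{S/(4U)+2M/\sqrt U}\le e^{S/(2U)}.$$

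On the other hand, $\ln p(-1/U)\ge(\ln2)\sum_k u_k/U$. The claim follows because $2\ln2>1$. □

## 3. The Ramp-ManPG Algorithm

### 3.1. The Cost of Retraction

Let $X^*$ be nondegenerate. Define

$$\varphi(Z)=\sum_{X^*_{ij}=0}\big(\mu|Z_{ij}|-\Xi_{ij}Z_{ij}\big),\qquad Q(V)=\varphi\big(-\tfrac12X^*V^\top V\big).$$

By strict complementarity, $\varphi(Z)$ is bounded above and below by positive multiples of $\|Z^{\rm off}\|$. The quantity $Q(V)$ is the cost of the nonzero entries created by the retraction. Since $\varphi$ is $2\mu$-Lipschitz for $\|\cdot\|_1$,

$$Q(sV)=s^2Q(V),\qquad |Q(V)-Q(V')|\le L_*\|V-V'\|(\|V\|+\|V'\|). \tag{6}$$

Call $X\in\mathrm{St}(n,r)$ *$\eta$-close* if $X-X^*=O(\eta)$ and $X^{\rm off}=O(\eta^2)$ as $\eta\to0$. Put $Y(X)=P_{\mathcal T}(X-X^*)$.

**Lemma 2** (Local model). *Every feasible $X$ near $X^*$ is $\eta$-close, uniformly, with $\eta^2=F(X)-F^*$. Every $\eta$-close $X$ satisfies, with $Y=Y(X)$,*

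$$F(X)-F^*=\tfrac12\langle Y,\mathcal HY\rangle+\varphi(X)+O(\eta^3). \tag{7}$$

*For fixed $t>0$, let $V=V(X,t)$. Then $X^+=\mathrm{Retr}_X(V)$ is $\eta$-close, and*

$$\begin{gathered}
V=-t\mathcal HY+O(\eta^2),\qquad Y(X^+)=(I-t\mathcal H)Y+O(\eta^2),\\
\varphi(X^+)=t^2Q(\mathcal HY)+O(\eta^3).
\end{gathered} \tag{8}$$

**Proof.** Put $\Delta=X-X^*$. Near $X^*$ we have $h(X)=\langle\Xi,X\rangle+\varphi(X)$. Feasibility gives $\mathrm{sym}(X^{*\top}\Delta)=-\frac12\Delta^\top\Delta$. Thus

$$F(X)-F^*=\tfrac12\langle\Delta,\nabla^2f(X^*)[\Delta]-\Delta\Lambda^*\rangle+\varphi(X)+O(\|\Delta\|^3).$$

Because $\mathcal T$ is the kernel of $Z\mapsto(Z^{\rm off},\mathrm{sym}(X^{*\top}Z))$,

$$\|Z-P_{\mathcal T}Z\|=O\big(\|Z^{\rm off}\|+\|\mathrm{sym}(X^{*\top}Z)\|\big). \tag{9}$$

Hence $\Delta=Y+O(\|X^{\rm off}\|+\|\Delta\|^2)$. Substitution gives (7). It also gives $F(X)-F^*\ge c(\|\Delta\|^2+\|X^{\rm off}\|)$ near $X^*$ for some $c>0$, which is the first assertion.

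Consider the square linear system in $V$ and a symmetric $\Lambda$:

$$(X+V)^{\rm off}=0,\qquad \mathrm{sym}(X^\top V)=0,\qquad(\nabla f(X)+\Xi+V/t-X\Lambda)^{\rm on}=0.$$

At $X^*$, a homogeneous solution has $V\in\mathcal T$ and $\|V\|^2=t\langle V,X^*\Lambda\rangle=0$. Transversality then gives $\Lambda=0$. The system is therefore nonsingular near $X^*$, and its solution is $(0,\Lambda^*)+O(\eta)$.

Strict complementarity yields $X\Lambda-\nabla f(X)-V/t\in\partial h(X+V)$, so this $V$ solves (3). Expanding the last equation of the system and projecting onto $\mathcal T$ gives $P_{\mathcal T}V=-t\mathcal HY+O(\eta^2)$. By (9), $V-P_{\mathcal T}V=O(\eta^2)$. Now (2) and $(X+V)^{\rm off}=0$ give the remaining claims. □

Thus a step gains an amount linear in $t$ and incurs a retraction cost quadratic in $t$. It also removes the retraction cost of the preceding step. This makes long descent steps possible when the parameters increase slowly.

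### 3.2. Algorithm Description

Let $C$ be a sufficiently large absolute constant, and set

$$\ell=\ln(2\kappa),\quad M=\lceil C^4\kappa^{3/4}\ell\rceil,\quad J=\lceil C(M^2\ell)^{1/3}\rceil,$$

$$\theta_j=\frac{(2j-1)\pi}{4M},\qquad\tau_j=\frac1{64L_*\sin^2\theta_j}\qquad(1\le j\le M).$$

**Algorithm 1 (Ramp-ManPG).** Given $X=X_0$, $L_*$ and $\kappa$, repeat the following cycle. For $j=M,M-1,\dots,J$:

1. Compute $V=V(X,\tau_j)$ and $X^+=\mathrm{Retr}_X(V)$.
2. If $F(X^+)\le F(X)-\|V\|^2/(2\tau_j)$, set $X\leftarrow X^+$. Otherwise keep $X$ and end the cycle.

This is a safeguarded run with $\alpha_k\in\{0,1\}$ and $\beta_k=0$. It uses Chebyshev steps in increasing order and omits the longest ones.

## 4. Convergence Analysis

**Standing normalization and constants.** Rescale $F$ so that $L_*=1$. The spectrum of $\mathcal H$ then lies in $[1/\kappa,1]$. Put $R=C\kappa$.

The inequalities $2\theta/\pi\le\sin\theta\le\theta$ give $M^2/(160j^2)\le\tau_j\le M^2/(16j^2)$. For large $C$ and $J\le j\le M$, it follows that

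$$J+1\le M/3,\qquad\tau_j\le R,\qquad j/\tau_j\ge16C^3\ell,\qquad\min\{J,J\tau_J/\kappa\}\ge C^3\ell. \tag{10}$$

### 4.1. Damping Along the Ramp

**Lemma 3** (Partial products). *Let $p_j(\lambda)=\prod_{i=j+1}^M(1-\tau_i\lambda)$. For $2\le j\le M/3$ and $\lambda\in[0,1]$,*

$$|p_j(\lambda)|\le\exp\big(-\tfrac{j}{25}\min\{1,\lambda\tau_j\}\big).$$

**Proof.** We use that $\sin\theta/\theta$ decreases on $(0,\pi/2]$ and that $\sin^22\theta\ge2\sin^2\theta$ for $\theta\le\pi/4$.

Suppose $\lambda\tau_j\le2$. Every factor of $p_j$ has modulus at most $1$. For $2j<i\le3j$ we have $\tau_j/25\le\tau_i\le\tau_j/2$. These $j$ factors therefore lie in $[0,1-\lambda\tau_j/25]$, which proves the bound.

Suppose $\lambda\tau_j>2$. The full product $p_0(\lambda)=T_M(1-\lambda/32)$ has modulus at most $1$. Its factors with $i\le j$ have modulus at least $1$. Those with $i\le j/2$ have modulus at least $3$, since $\tau_i\ge2\tau_j$. Hence $|p_j(\lambda)|\le3^{-\lfloor j/2\rfloor}\le e^{-j/25}$. □

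### 4.2. Local Complexity

**Theorem 1** (Monotone upper bound). *Every nondegenerate minimizer $X^*$ of (1) has a neighborhood from which Algorithm 1 reaches $F(X)-F^*\le\varepsilon(F(X_0)-F^*)$, for any $\varepsilon\in(0,1)$, within*

$$O\big(\kappa^{3/4}\ln(2\kappa/\varepsilon)\big)$$

*subproblem solves, rejected trials included. The implied constant is absolute, and the neighborhood does not depend on $\varepsilon$.*

**Proof.** Consider a cycle starting at $X_0\ne X^*$, and let $\eta^2=F(X_0)-F^*$. Its parameters form a fixed finite list, so Lemma 2 applies uniformly to all its points.

Before trial $j$ we have $Y(X)=p_j(\mathcal H)Y(X_0)+O(\eta^2)$. Define

$$G_j=\mathcal Hp_j(\mathcal H)Y(X_0),\qquad G=G_j,\qquad t=\tau_j.$$

By (7), $\|G_M\|\le2\eta$ for small $\eta$. Lemma 2 gives $\|V\|^2/(2t)=\frac t2\|G\|^2+O(\eta^3)$ and

$$F(X^+)-F(X)=-t\|G\|^2+\tfrac{t^2}2\langle G,\mathcal HG\rangle+t^2Q(G)-\varphi(X)+O(\eta^3). \tag{11}$$

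We show that the trial is accepted whenever $F(X)-F^*>\eta^2/(2\kappa)$ and $\eta$ is small.

*Case 1: $\|G\|<R^{-3}\eta$.* By (6)–(8),

$$\begin{aligned}
F(X^+)-F^*+\frac{\|V\|^2}{2t}&\le\Big(\frac\kappa2(1+t)^2+t^2+\frac t2\Big)\|G\|^2+O(\eta^3)\\
&\le4R^{-3}\eta^2+O(\eta^3)<\frac{\eta^2}{2\kappa}.
\end{aligned}$$

The trial is accepted and brings the gap below $\eta^2/(2\kappa)$.

*Case 2: $\|G\|\ge R^{-3}\eta$ and $j+1>M/3$.* Here $\theta_j\ge\pi/8$, so $t\le1/8$. Since $\varphi\ge0$, the right side of (11) is at most $-\frac{13}{16}t\|G\|^2+O(\eta^3)$. The trial is accepted.

*Case 3: $\|G\|\ge R^{-3}\eta$ and $j+1\le M/3$.* Here $t\ge1/16$. Put $t'=\tau_{j+1}$ and $G'=G_{j+1}$. Then

$$G=(I-t'\mathcal H)G',\qquad\varphi(X)=t'^2Q(G')+O(\eta^3),$$

and

$$1\ge\frac{t'^2}{t^2}\ge\Big(\frac{2j-1}{2j+1}\Big)^4\ge1-\frac4j.$$

Split the spectrum of $\mathcal H$ at $\lambda_c=1/(64t^2)$, and note that $t\lambda_c\le1/4$. By Lemma 3 and (10), for $\lambda\in[\lambda_c,1]$,

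$$|p_j(\lambda)|,\ |p_{j+1}(\lambda)|\le e^{-C^3\ell/200}\le R^{-7}.$$

The components of $G$ and $G'$ above $\lambda_c$ therefore have norm at most $2R^{-7}\eta\le\|G\|/(128R^2)$. The component of $G'$ below $\lambda_c$ has norm at most $\frac43\|G\|$. Consequently,

$$\|G'\|\le2\|G\|,\qquad\|\mathcal HG\|,\ \|\mathcal HG'\|\le\frac{\|G\|}{32t^2}.$$

In particular, $\frac{t^2}2\langle G,\mathcal HG\rangle\le\frac t4\|G\|^2$. By (6) and (10),

$$\begin{aligned}
t^2Q(G)-t'^2Q(G')&\le\frac{4t^2}j\|G\|^2+t^3\|\mathcal HG'\|(\|G\|+\|G'\|)\\
&\le\Big(\frac1{16}+\frac3{32}\Big)t\|G\|^2.
\end{aligned}$$

Thus the right side of (11) is at most $-\frac{19}{32}t\|G\|^2+O(\eta^3)$, and the trial is accepted.

Finally, Lemma 3 and (10) give $\|G_J\|\le2e^{-C^3\ell/25}\eta<R^{-3}\eta$. Hence Case 1 applies at the last trial unless the target gap was reached earlier.

Each cycle therefore divides the gap by at least $2\kappa$. Its points are within $O(\eta)$ of $X^*$, so a sufficiently small local sublevel set is invariant. At most $M\lceil\ln(1/\varepsilon)/\ell\rceil$ subproblems are needed. □

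**Remark 1** (Without a safeguard). Take $N$ unit steps with the Chebyshev parameters for $[1/\kappa,1]$, followed by one with $t=1$. By Lemma 2 and the classical estimate [3], the final gap is at most $12e^{-4N/\sqrt\kappa}\eta^2+O(\eta^3)$. Sufficiently near $X^*$, a tenfold reduction thus takes $O(\sqrt\kappa)$ unsafeguarded iterations.

## 5. Lower Bounds

### 5.1. Sparse PCA

**Theorem 2** (Safeguarded lower bound). *There is an absolute $c>0$ such that, for every sufficiently large $\kappa$, some sparse PCA problem on $\mathrm{St}(n,2)$ with $n=O(\kappa^{3/4})$ has the following properties.*

*(a) It has a nondegenerate local minimizer $X^*$ with condition number at most $\kappa$.*

*(b) For every $\bar t<\infty$, there are points $X_0\ne X^*$ arbitrarily close to $X^*$ from which every safeguarded run with $t_k\le\bar t$ satisfies*

$$\min\{F(X_k),F(W_k)\}-F^*>\tfrac1{10}\big(F(X_0)-F^*\big)\qquad(k\le c\kappa^{3/4}).$$

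**Proof.** Put $\kappa_0=\kappa/7$, $S=\kappa_0/2$ and $U=16\sqrt{\kappa_0}$. Take $M$ and $\mathcal N$ from (5), so that $M=\lfloor\kappa_0^{3/4}/64\rfloor$.

*Step 1: the instance.* Let $m=|\mathcal N|+2$, and divide $n=4m$ rows into four equal blocks. Let $e_i$ be the unit vector with entries $1/\sqrt m$ on block $i$. Set

$$X^*=[x_1,x_2]=\tfrac1{\sqrt3}[\,e_1+e_3+e_4,\ e_2+e_3-e_4\,],\qquad\mu=\frac1{\sqrt{3m}}.$$

Then $\mu\,\mathrm{sign}(X^*)=X^*$.

Let $\mathcal Z$ be the space of zero-sum vectors supported on block 3. Choose a symmetric operator $K$ on $\mathcal Z$ with eigenvalues $\{1/\kappa_0\}\cup\mathcal N$. Define $D$ to be $0$ on $\mathrm{span}\{x_1,x_2\}$, $I+K$ on $\mathcal Z$, and $6I$ on the orthogonal complement of both. Choose $A$ with $A^\top A=3I-D/2\succeq0$.

The rows in blocks 3 and 4 have full support and span $\mathbb R^2$, which gives transversality. Strict complementarity holds with $\Lambda^*=-5I$ and $\Xi=X^*$. Therefore $\mathcal H=P_{\mathcal T}(D-I)$.

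On matrices with both columns in $\mathcal Z$, the operator $\mathcal H$ acts as $K$ on each column. If $V=[v_1,v_2]\in\mathcal T$ has columns orthogonal to $\mathcal Z$, the support restriction gives

$$\|X^{*\top}V\|^2=\langle x_2,v_1\rangle^2+\langle x_1,v_2\rangle^2\le\tfrac23\|V\|^2.$$

Hence $\langle V,\mathcal HV\rangle=5\|V\|^2-6\|X^{*\top}V\|^2\ge\|V\|^2$ for such $V$. Thus $\lambda_{\min}(\mathcal H)=1/\kappa_0$ and $L_*\le5+\sqrt{8/3}<7$. This proves (a).

*Step 2: symmetry and the starting point.* The problem is invariant under row permutations within blocks 1, 2 and 4. It is also invariant under simultaneously swapping the columns, swapping blocks 1 and 2, and negating block 4. The fixed subspace $\mathcal U$ of these symmetries consists of the matrices

$$X=[\,a_1e_1+be_2+a_3e_3+a_4e_4+y,\ \ be_1+a_1e_2+a_3e_3-a_4e_4+y\,],\quad y\in\mathcal Z.$$

The solution of (3) is unique, and the projection and retraction commute with these symmetries. A run starting in $\mathcal U$ therefore stays there.

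Write $b(X)=\langle B,X\rangle$, where $B=\frac12[e_2,e_1]$. Near $X^*$ in $\mathcal U$,

$$h(X)=\langle X^*,X\rangle+\tfrac2{\sqrt3}|b(X)|.$$

If a feasible $X\in\mathcal U$ has the form $X^*+\eta[v,v]+O(\eta^2)$ with $v\in\mathcal Z$, then

$$\begin{aligned}
F(X)-F^*&=\tfrac12\langle X-X^*,(D-I)(X-X^*)\rangle+\tfrac2{\sqrt3}|b(X)|\\
&=\eta^2\langle v,Kv\rangle+\tfrac2{\sqrt3}|b(X)|+O(\eta^3).
\end{aligned} \tag{12}$$

In an orthonormal eigenbasis of $K$, let $v^0$ have coordinate $1$ at $1/\kappa_0$ and coordinate $(\kappa_0M)^{-1/2}$ at each $\nu\in\mathcal N$. Define the feasible point $X_0$ by

$$y=\eta v^0,\qquad b=0,\qquad a_1=a_4=1/\sqrt3,\qquad a_3=(1/3-\|y\|^2)^{1/2}.$$

Then

$$F(X_0)-F^*\le2\eta^2/\kappa_0+O(\eta^3). \tag{13}$$

All remainders below are uniform over the first $M$ iterations of all admissible runs. Their constants may depend on $\kappa$ and $\bar t$.

*Step 3: one iteration.* Let $W=X^*+\eta[v,v]+O(\eta^2)$ be a feasible point of $\mathcal U$. Put

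$$G=\mathrm{Proj}_W(\nabla f(W)+X^*)=\mathrm{Proj}_W\big((D-I)(W-X^*)\big),\qquad E=\mathrm{Proj}_WB.$$

Then $G=\eta[Kv,Kv]+O(\eta^2)$, $b(G)=O(\eta^2)$ and $\|E\|^2=\frac13+O(\eta)$.

Using the local formula for $h$, the minimizer in (3) is $V=-t(G+\xi E)$ for a scalar $\xi$. The value $b(W+V)$ is the soft-thresholding of $b(W)-t\,b(G)$ at level $\frac2{\sqrt3}t\|E\|^2$. For small $\eta$ this level exceeds $t|b(G)|$. Hence $b(W+V)$ lies between $0$ and $b(W)$.

It follows that $t\xi\|E\|^2=-t\,b(G)-b(V)=O(\eta^2)$, and therefore

$$V=-t\eta[Kv,Kv]+O(\eta^2)$$

uniformly for $0<t\le\bar t$. Since $V=O(\eta)$, the local formula for $h$ is valid near $W+V$. By convexity and symmetry, $V$ is the true solution of (3).

By (2), the next work point has the same form as $W$, with $v$ replaced by $(I-uK)v$, where $u=(1+\beta)\alpha t$. The intermediate point $X^+=\mathrm{Retr}_W(\alpha V)$ has this form with $u=\alpha t$. Moreover,

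$$b(X^+)=b(W+\alpha V)-\frac{(\alpha t)^2\eta^2\|Kv\|^2}{2\sqrt3}+O(\eta^3),\qquad|b(W+\alpha V)|\le|b(W)|.$$

The safeguard, (12) and (13) bound both $|b(W)|$ and $|b(X^+)|$ by $\sqrt3\,\eta^2/\kappa_0+O(\eta^3)$. For small $\eta$, we conclude that

$$(\alpha t)^2\|Kv\|^2\le12/\kappa_0+O(\eta)\le16/\kappa_0. \tag{14}$$

*Step 4: counting iterations.* The vector attached to $W_k$ is $v^k=p_k(K)v^0$, where now $p_k(\lambda)=\prod_{i<k}(1-u_i\lambda)$. We prove by induction that $\sum_{i<k}u_i<S$ for $k\le M$.

If this holds for some $k<M$, then $p_k(1/\kappa_0)\ge1/2$. Hence $\|Kv^k\|\ge1/(2\kappa_0)$, and (14) gives $u_k\le U$. The same bound holds for the earlier steps.

The safeguard at $W_{k+1}$ and (12) give, for small $\eta$,

$$p_{k+1}(\nu)^2\le3M/\nu\le2MU\qquad(\nu\in\mathcal N).$$

Since $S/U=\sqrt{\kappa_0}/32$, Lemma 1 applies for large $\kappa$ and completes the induction.

Thus the coordinate at $1/\kappa_0$ remains at least $1/2$ at both $X_k$ and $W_k$ for $k\le M$. By (12), their gaps are at least $\eta^2/(4\kappa_0)-O(\eta^3)$. Comparison with (13) proves (b). □

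**Remark 2** (Scope). For $r=1$ the polar retraction preserves zeros and $Q\equiv0$, so this mechanism needs two columns. On the instance above, $\nabla f$ has Lipschitz constant $L=6$. The cap $t_k\le10/L$ of [1] then gives $u_k\le10/3$, and Step 4 yields the stronger bound $\Omega(\kappa)$ for that algorithm.

### 5.2. Euclidean Gradient Descent

Without a manifold or a regularizer, (4) reduces to gradient descent with step size $(1+\beta_k)\alpha_kt_k$. There is no retraction cost. We obtain the same barrier from coordinates that reach a region of high curvature at staggered times.

**Theorem 3** (Cost of descent). *There is an absolute $c>0$ such that the following holds for all sufficiently large $\kappa$. In each case below, there exist $d\le\kappa$, a point $x_0\in\mathbb R^d$, and a separable, $1$-smooth, $1/\kappa$-strongly convex function $f$ with minimum $f(0)=0$, such that the iterates $x_{k+1}=x_k-t_k\nabla f(x_k)$ satisfy*

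$$f(x_N)\ge\max\Big\{\frac{f(x_0)}{29},\ \frac{\|x_0\|^2}{26\kappa}\Big\}>0. \tag{15}$$

*(a) Inequality (15) holds for $N\le c\kappa^{3/4}$ and all step sizes with $f(x_0)\ge f(x_1)\ge\dots\ge f(x_N)$.*

*(b) Given $1\le P\le\kappa/\ln^4\kappa$, inequality (15) holds for $N\le c\kappa^{2/3}P^{-1/6}$ and all nonnegative step sizes with $\max_{k\le N}f(x_k)\le Pf(x_0)$.*

**Proof.** A negative step increases $f$ unless the gradient vanishes, so assume $t_k\ge0$. Choose the parameters as follows:

- in (a), $m=\lfloor(2^{-15}\kappa)^{1/2}\rfloor$, $s=m$, $U=128m$ and $P=1$;
- in (b), $m=\lfloor(\kappa/(4P))^{1/3}\rfloor$, $s=Pm^2$ and $U=16s$.

In both cases $4s\le U\le4ms\le\kappa$ for large $\kappa$. Put $S=ms$, and take $M$ and $\mathcal N$ from (5). Then $M$ has the order asserted in the theorem.

Define

$$\psi(z)=\begin{cases}z^2/2,&z\le1,\\ z-\frac12+\frac{(z-1)^2}{2\kappa},&z\ge1,\end{cases}\qquad f(z,y)=\sum_{i=1}^{4m}\psi(z_i)+\frac12\sum_{\nu\in\mathcal N}\nu y_\nu^2.$$

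Start from $z_i=1+is$ and $y_\nu=M^{-1/2}$. Since $0\le\psi'\le2$ on $[0,1+\kappa]$,

$$f(x_0)\le29m^2s,\qquad\|x_0\|^2\le101m^3s^2. \tag{16}$$

Let $N\le M$. We prove by induction on $k\le N$ that the first $k$ steps are at most $U$ and have sum less than $S$.

*Step 1: some coordinate is about to overshoot.* Assume the induction hypothesis at $k$. Starting from $1+is$ for $0\le i\le4m$, apply the affine maps

$$z\mapsto z-t_j\big(1+(z-1)/\kappa\big),\qquad j<k.$$

These maps have slopes in $[0,1]$. The resulting points remain ordered, with consecutive gaps at most $s$. Each point moves only downward, by at most $2S$ in total. A point that ends above $1$ has always been above $1$, so it equals the actual coordinate $z_i$.

Point $0$ ends at or below $1$, and point $4m$ ends above $1$. Hence some actual coordinate $z$ lies in $(1,1+s]$. A step $t>U$ sends it to a value $z^+\le1+s-t\le-t/2$. Therefore

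$$\psi(z)\le t,\qquad\psi(z^+)\ge t^2/8. \tag{17}$$

*Step 2: the other coordinates cannot compensate.* In (b), (17) gives $f(x_{k+1})>32Pm^2s>Pf(x_0)$. Thus $t>U$ is impossible.

In (a), all coordinates $z_i$ lie in $[-2U,1+\kappa]$. Indeed, a step of size at most $U$ maps a point $z\in[0,1+\kappa]$ into $[-2U,z]$. It maps a point $z\in[-2U,0)$ into $[z,2U^2]$, and $2U^2\le\kappa$.

A step $t>U$ decreases each $\psi(z_i)$ by at most $4t$. For $z_i\ge0$, convexity bounds the decrease by $t\psi'(z_i)^2\le4t$. For $z_i=-a<0$, we have $a\le2t$. Since $\psi(w)\ge w-\frac12$ for all $w$, the decrease is at most

$$\tfrac12a^2-(t-1)a+\tfrac12\le a+\tfrac12\le4t.$$

No quadratic term $\nu y_\nu^2/2$ decreases, because $t\nu>2$. With (17), this gives

$$f(x_{k+1})-f(x_k)\ge t^2/8-16mt>0,$$

contradicting monotonicity. Hence $t_k\le U$ in both cases.

*Step 3: counting iterations.* Let $p(\lambda)=\prod_{j\le k}(1-t_j\lambda)$. The inequality $f(x_{k+1})\le Pf(x_0)$ and (16) imply

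$$p(\nu)^2\le29PUMm^2s=\kappa^{O(1)}\qquad(\nu\in\mathcal N).$$

Also $S/U\ge m/128$, and $m/\ln\kappa\to\infty$ uniformly in $P$. Lemma 1 completes the induction.

At iteration $N$, each of the $m$ coordinates with $i>3m$ is consequently at least $1+ms$. Thus $f(x_N)\ge m^2s$. Now (16) and $4ms\le\kappa$ give (15). □

**Corollary 1** (Smooth convex rates). *There is an absolute $c>0$ such that, for each $N\ge1$, some $1$-smooth convex function and starting point $x_0\ne x^*$ force*

$$f(x_N)-f(x^*)\ge c\|x_0-x^*\|^2N^{-4/3}$$

*for every monotone gradient descent sequence. Here $x^*$ is the unique minimizer, and the dimension depends on $N$. For nonnegative steps that stay in the initial sublevel set, the same statement holds with $N^{-3/2}$.*

**Proof.** Take $\kappa$ to be a large constant multiple of $N^{4/3}$ in Theorem 3(a), or of $N^{3/2}$ in Theorem 3(b) with $P=1$. □

The first bound covers exact line search and all Armijo, Goldstein and Wolfe rules. The second covers arbitrary positive trial steps, including Barzilai–Borwein steps, under the nonmonotone tests of [17,18].

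### 5.3. Removing the Safeguard

The functions of Theorem 3 can be minimized faster once increases are allowed. We use the secant-slope argument of Altschuler and Parrilo [6], with a fractional-moment estimate that gives a finite-time bound.

**Proposition 1** (Unsafeguarded separable problems). *Let $f:\mathbb R^d\to\mathbb R$ be separable, $1$-smooth and $1/\kappa$-strongly convex, with $\kappa\ge e^4$. Let $\varepsilon,\delta\in(0,1/2)$. Independent positive step sizes, with a law depending only on $\kappa$, give $\|x_N-x^*\|\le\varepsilon\|x_0-x^*\|$ with probability at least $1-\delta$ for*

$$N=O\Big(\sqrt\kappa\,\ln\kappa\,\big[\ln(1/\varepsilon)+\ln\kappa\,\ln(d/\delta)\big]\Big).$$

**Proof.** Put $q=1/\ln\kappa$ and $a=\frac12+q$. Let $t=1$ with probability $a$, and give $t$ density $a(1-a)t^{-1-a}$ on $(1,\infty)$.

Each coordinate error is multiplied by $1-t\lambda$, where the secant slope $\lambda\in[1/\kappa,1]$ is determined before $t$ is drawn. Put $g(t)=|1-t\lambda|^q-1$. Concavity gives $g(t)\ge tg(1)$ on $[0,1]$. Hence

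$$\mathbb Eg(t)\le a(1-a)\lambda^a\int_0^\infty(|1-w|^q-1)w^{-1-a}\,dw.$$

Splitting at $w=1$, the beta integral and the reflection formula show that the integral equals

$$\Gamma(1+q)\Big(\frac{\Gamma(-a)}{\sqrt\pi}+\frac{\sqrt\pi}{\Gamma(1+a)}\Big)=\frac{\sqrt\pi\,\Gamma(1+q)}{\Gamma(1+a)}\Big(1-\frac1{\cos\pi q}\Big).$$

Since $\lambda^a\ge1/(e\sqrt\kappa)$, we obtain $\mathbb E|1-t\lambda|^q\le1-cq^2/\sqrt\kappa$ for an absolute $c>0$. Successive conditioning, Markov's inequality and a union bound give failure probability at most $d\varepsilon^{-q}\exp(-cq^2N/\sqrt\kappa)$. □

Take $\varepsilon=1/(10\sqrt\kappa)$ and $\delta=1/4$. On the functions of Theorem 3, $O(\sqrt\kappa\ln^3\kappa)$ unsafeguarded steps then reduce the gap by a factor of $100$ with probability at least $3/4$. Requiring descent therefore costs a polynomial factor on one and the same instance.

## 6. Conclusions

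For safeguarded ManPG with bounded proximal parameters and extrapolation weights in $[0,1]$, the optimal worst-case local exponent of the condition number at fixed relative accuracy is $3/4$. Without the safeguard, exponent $1/2$ is attainable. The same $3/4$ barrier applies to every monotone step-size rule for Euclidean gradient descent on smooth strongly convex functions.

**Limitations.**

1. Theorem 1 and Remark 1 assume exact arithmetic, and their neighborhoods may be exponentially small in $\kappa$. Algorithm 1 establishes the exponent; we make no claim about its practical performance.
2. The lower bounds concern a fixed reduction of the gap. They do not include a factor $\ln(1/\varepsilon)$.
3. Theorem 2 does not cover unbounded extrapolation weights, support-preserving corrections, or momentum that accumulates earlier displacements.
4. We do not prove a matching upper bound for monotone gradient descent on general smooth convex functions.
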